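\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\nom}{\pi^{\sf nom}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Robustness Can Delay Proactive ICU Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hospital that is unsure how its patients will evolve is expected to move them to the Intensive Care Unit (ICU) sooner. Grand-Cl\'ement, Chan, Goyal and Escobar proved this for a single-patient Markov model whose transitions are mixtures of factors that vary independently. We determine how far their comparison between robust and nominal stationary policies extends. For a compact convex uncertainty set containing the nominal matrix, it holds for all score-dependent rewards, initial distributions and discount factors if and only if the set has a property that we call \emph{anchoring}. Many non-rectangular sets are anchored. A confidence ellipsoid of a factor model, lying within the transition matrices, is anchored only when the model merely groups scores together.

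We then measure the failure. For a least-squares ellipsoid whose weights dominate the ward occupancy, the robust policy delays transfers by at most \emph{one ninth} of the total weight, in expected discounted time under its worst-case matrix. For large samples collected without proactive transfers, the total weight is the mean ward stay. The constant is sharp with four scores and three factors. If the factor model is instead intersected with entrywise confidence intervals, the nominal policy can transfer almost every patient while the robust policy transfers nobody. Both examples exist for every discount factor and meet all the reward and monotonicity assumptions of the original theorem.
\end{abstract}

\section{Introduction.}
Early warning scores let a hospital move a patient from the ward to the Intensive Care Unit (ICU) before a crisis occurs. The right time to do so depends on transition probabilities that have to be estimated. \citet{GCGE} study this decision as a robust Markov Decision Process (MDP). They write each row of the transition matrix as a fixed mixture of a few \emph{factors}, and let each factor range over its own set. Under monotonicity assumptions, they prove that the optimal nominal and robust policies are threshold policies, and that the robust threshold is never the higher one (their Theorem~4.5). This comparison supports their practical recommendation that parameter uncertainty calls for more aggressive transfers.

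Their proof needs the factors to vary independently. A confidence region for a factor model does not have this form. An observation made at one score is informative about a mixture of factors, so an overestimate of one factor tends to come with an underestimate of another.

Such a trade-off can change the direction of the comparison. Suppose that the average risk in the ward is known precisely, and that the average patient is better off without a transfer. Suppose also that it is unclear how well the score separates sick patients from healthy ones. The unfavorable scenario is then a weakly informative score, and in that scenario \emph{fewer} patients should be transferred. We ask exactly when this happens and how large the effect can be. Our contributions are the following.

\begin{itemize}
\item[] \textbf{An exact condition.} We call an uncertainty set \emph{anchored} if the adversary can always remove the favorable part of a deviation while keeping its harmful part. For anchored sets, some optimal robust stationary policy transfers whenever the nominal policy does. This needs no rectangularity, convexity or monotonicity. For every convex set that is not anchored, the comparison fails for some initial distribution and score-dependent rewards at small discount factors (Theorem~\ref{th:anchor}).

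\item[] \textbf{A dichotomy for confidence ellipsoids.} An ellipsoid around the estimate of a rank-$r$ factor model is anchored if and only if the mixture weights take only $r$ distinct values (Theorem~\ref{th:dich}). This covers least-squares and chi-square regions that lie within the transition matrices. Joint ellipsoids therefore preserve the comparison in an unrestricted model, and lose it once scores share factors in different proportions.

\item[] \textbf{A sharp bound on the delay.} Consider a least-squares ellipsoid whose weights dominate the ward occupancy, and let $\Omega$ be their sum. Under its worst-case matrix, an optimal robust policy keeps the patient past the nominal transfer time for at most $\Omega/9$ discounted periods in expectation. Measured from $\Omega$, it saves at least $4/5$ as much ward time as the nominal policy (Theorem~\ref{th:ninth}). Neither constant depends on the number of scores, the rank, the rewards or the discount factor, and neither can be improved (Theorem~\ref{th:sharp}).

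\item[] \textbf{A complete reversal for intervals.} Take instead all matrices of the factor model that lie in entrywise confidence intervals. With two factors, the nominal policy can transfer a fraction $1-\varepsilon$ of the patients on admission while the robust policy never transfers anyone (Theorem~\ref{th:box}).
\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:anchor} characterizes the sets for which the comparison holds. Section~\ref{sec:bound} proves the bound on the delay, and Section~\ref{sec:examples} constructs the examples.

\vspace{2mm}
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $e$ for an all-ones vector, $e_j$ for a coordinate vector, and $T_i$ for row $i$ of a matrix $T$. Inequalities, minima and maxima of vectors are componentwise. For positive weights $\omega$ we set $\langle x,y\rangle_\omega=\sum_i\omega_ix_iy_i$, with norm $\|\cdot\|_\omega$. The Euclidean norm is $\|\cdot\|$, and $J$ is the orthogonal projection onto the vectors whose entries sum to zero.

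\subsection{Related work.}
\paragraph{Ambiguity and the time to stop.} Besides \citet{GCGE}, the closest result is due to \citet{KSR}. They show that ambiguity advances the start of a therapy when each row lies in its own relative-entropy ball. \citet{NO} obtain a similar conclusion for job search, and \citet{Riedel} develops optimal stopping under time-consistent sets of priors. These analyses rely on dynamic programming. Ambiguity is known to be able to delay stopping when the stopping payoff is itself ambiguous \citep{MW}, or in learning problems with prior-by-prior updating \citep{ACM}. Here the value of a transfer is known, and the delay comes only from dependence between estimation errors.

\paragraph{The role of rectangularity.} Robust MDPs are tractable for rectangular sets \citep{Iyengar,NEG} and for products of factor sets \citep{Goh,GGC}, and are hard in general \citep{WKR}. \citet{GSW} characterize the sets compatible with dynamic programming through simultaneous solvability properties. \citet{Ben} show that rectangularity is necessary for uniformly optimal stationary policies to exist for all transition-dependent rewards. Like the converses in these two papers, ours reduces to a nearly one-period problem. The class that we obtain is strictly larger than theirs, so the comparison of policies survives the loss of dynamic programming.

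\paragraph{Ellipsoids and negative weights.} Weighted Frobenius balls are standard confidence sets for low-rank transition models \citep{YW}. That a worst case for the initial state need not be pessimistic at every state is a theme of offline reinforcement learning \citep{Xie}. That least squares can give observations negative weights is familiar in statistics \citep{CZ}. Our proof of Theorem~\ref{th:ninth} borrows two known ideas, which we rederive in the form needed. Worst cases over norm balls are rank-one perturbations, which can be handled by the Sherman--Morrison formula \citep{Kumar}. The solutions of a linear system under an unstructured norm-bounded perturbation fill an ellipsoid \citep{CEG}. We know of no earlier bound on how much later a robust policy can stop in this setting.

\section{Single-patient model and uncertainty sets.}\label{sec:model}
\subsection{Single-patient MDP.}
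\paragraph{States and rewards.} We use the model of \citet{GCGE}. A patient in the ward has a severity score $i\in[n]$. There are three exits, in this order: crash ($CR$), recovery ($RL$) and death ($D$). Let $m=n+3$. A \emph{transition matrix} is a row-stochastic matrix $T\in\R^{n\times m}$, and $\widetilde T$ denotes its first $n$ columns.

Transferring a patient at score $i$ earns $g_i$ and ends the process. Keeping the patient earns $c_i$, and the next state is drawn from $T_i$. The exits pay $r_{CR}$, $r_{RL}$ and $r_D$. The discount factor is $\lambda\in(0,1)$, and the initial distribution $p$ on $[n]$ has positive entries. Rewards are \emph{uniform} if $c_i=r_W$ and $g_i=r_W+\lambda r_{PT}$ for all $i$.

\paragraph{Policies and values.} Policies are stationary. A policy $\pi\in[0,1]^n$ gives the probability of transfer at each score. The threshold policy $\pi^{[\tau]}$ transfers exactly at the scores $i\ge\tau$, so $\pi^{[n+1]}$ never transfers. The value vector $V^{\pi,T}\in\R^m$ equals the exit rewards in its last three entries, and for $i\in[n]$ it solves
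\begin{equation}\label{eq:eval}
V_i^{\pi,T}=\pi(i)g_i+(1-\pi(i))Q_i^{\pi,T},\qquad Q_i^{\pi,T}=c_i+\lambda T_iV^{\pi,T}.
\end{equation}
The expected reward is $R(\pi,T)=\sum_{i\in[n]}p_iV_i^{\pi,T}$.

\paragraph{Nominal and robust policies.} Let $T^0$ be the estimated matrix and $V^0$ its optimal value vector. The nominal policy $\nom$ transfers exactly on $S^0=\{i:V_i^0=g_i\}$. An \emph{uncertainty set} $\U$ is a compact set of transition matrices that contains $T^0$. We write
\[
R_\U(\pi)=\min_{T\in\U}R(\pi,T),
\]
and call a minimizer a \emph{worst-case matrix} for $\pi$. An \emph{optimal robust policy} maximizes $R_\U$.

The next definition collects Assumptions 3.1, 3.3 and 4.1 of \citet{GCGE}. We impose it only on the examples of Section~\ref{sec:examples}.

\begin{definition}\label{def:standard}
Put $s_i=\sum_{j\le n}T_{ij}$ and $out(i)=r_{CR}T_{i,CR}+r_{RL}T_{i,RL}+r_DT_{i,D}$. An instance is \emph{standard} if its rewards are uniform and nonnegative, $r_{RL}\ge r_{PT}\ge\max\{r_{CR},r_D\}$, $r_W/(1-\lambda)\le r_W+\lambda r_{RL}$, and every $T\in\U$ satisfies
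\[
out(i)\ge out(i+1),\qquad \frac{s_{i+1}}{s_i}\le\frac{r_W+\lambda r_{PT}}{r_W+\lambda r_{RL}},\qquad \forall\,i\in[n-1].
\]
\end{definition}

\subsection{Factor models and their confidence regions.}
A \emph{loading matrix} is a row-stochastic matrix $U\in\R^{n\times r}$ of rank $r$. Its factor model consists of the matrices $UW^\top$, where the columns $w_1,\dots,w_r$ of $W$ are probability vectors. Theorem~4.5 of \citet{GCGE} concerns standard instances in which $W$ ranges over a product of convex compact sets, one for each factor.

Let $\F\subseteq\R^n$ be the column space of $U$, and note that $e\in\F$. Differences of matrices in the factor model lie in
\[
\Lc=\{\Delta\in\R^{n\times m}:\text{ every column of $\Delta$ is in }\F,\ \Delta e=0\}=\{UD:De=0\}.
\]
We consider three regions around $T^0$:
\begin{align}
\U_{H}&=\Big\{T^0+\Delta:\ \Delta\in\Lc,\ \sum_i\Delta_iH_i\Delta_i^\top\le\rho^2\Big\},\\
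\U_{\sf LS}&=\Big\{T^0+\Delta:\ \Delta\in\Lc,\ \sum_i\omega_i\|\Delta_i\|^2\le\rho^2\Big\},\\
\U_{\sf box}&=\big\{T^0+\Delta:\ \Delta\in\Lc,\ -\alpha_i\le\Delta_{ij}\le2\alpha_i\ \ \forall\,i,j\big\}.
\end{align}
Here $\rho,\omega_i,\alpha_i>0$ and each $H_i$ is symmetric positive definite. \emph{We always assume that these regions contain only transition matrices.}

Suppose that score $i$ was observed in $N_i$ periods. The choice $H_i=N_i\,\mathrm{diag}(T_i^0)^{-1}$ gives the chi-square region. With $\omega_i$ proportional to $N_i$, the special case $\U_{\sf LS}$ is a sublevel set of the least-squares criterion around its minimizer. The intervals in $\U_{\sf box}$ have the shape used by \citet{GCGE}.

\subsection{Occupancies and a first-order condition.}
Let $X^\pi=\mathrm{diag}(e-\pi)$, and define
\[
G^{\pi,T}=(I-\lambda X^\pi\widetilde T)^{-1}X^\pi,\qquad \mu^{\pi,T}=(G^{\pi,T})^\top p.
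\]
The entry $G_{ij}^{\pi,T}$ is the expected discounted number of periods in which a patient who starts at $i$ is kept at $j$. We call $\mu^{\pi,T}$ the \emph{occupancy} of $\pi$ and $e^\top\mu^{\pi,T}$ its \emph{ward time}. Subtracting two copies of \eqref{eq:eval} gives
\begin{align}
V^{\pi,T'}-V^{\pi,T}&=\lambda\,G^{\pi,T'}(T'-T)V^{\pi,T},\label{eq:dT}\\
V^{\pi',T}-V^{\pi,T}&=(I-\lambda X^{\pi'}\widetilde T)^{-1}(X^{\pi'}-X^\pi)(Q^{\pi,T}-g).\label{eq:dpi}
\end{align}
Here and below, vectors in $\R^n$ are padded with three zeros when needed. The following lemma is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
Let $\pi$ be an optimal robust policy and $i\in[n]$. If $Q_i^{\pi,T}<g_i$ for every worst-case matrix $T$ of $\pi$, then $\pi(i)=1$. If $Q_i^{\pi,T}>g_i$ for every such $T$, then $\pi(i)=0$.
\end{lemma}

\section{Uncertainty sets that hasten transfers.}\label{sec:anchor}
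\subsection{An exact condition.}
\begin{definition}
An uncertainty set $\U$ is \emph{anchored} (at $T^0$) if for every $v\in\R^m$ and every $T\in\U$ there is $T'\in\U$ with
\[
T'v\le\min\{Tv,\,T^0v\}.
\]
\end{definition}

We write $\pi\vee\nom=\max\{\pi,\nom\}$ for the policy that adds all nominal transfers to $\pi$.

\begin{theorem}\label{th:anchor}
Let $\U$ be an uncertainty set.
\begin{enumerate}
\item Suppose that $\U$ is anchored. For all rewards, $\lambda$, $p$ and $\pi$,
\begin{equation}\label{eq:override}
R_\U(\pi\vee\nom)\ge R_\U(\pi).
\end{equation}
In particular, some optimal robust policy satisfies $\pi\ge\nom$.
\item Suppose that $\U$ is convex and not anchored. There is $p$ such that, for every sufficiently small $\lambda$ and suitable score-dependent rewards, every policy $\pi\ge\nom$ has $R_\U(\pi)<R_\U(\pi^{[n+1]})$.
\item Suppose that $\U$ is convex and not anchored. For every $\lambda$ and $p$, inequality \eqref{eq:override} fails for some score-dependent rewards and some $\pi$.
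\end{enumerate}
\end{theorem}

Inequality \eqref{eq:override} also applies within deterministic policies, and within threshold policies when $\nom$ is one. In the latter case, some best robust threshold is at most the nominal threshold.

\begin{proof}[Proof of part 1]
Let $B^{\pi,T}$ be the monotone contraction defined by \eqref{eq:eval} on vectors with the given exit entries. If $B^{\pi,T}v\le v$, then $V^{\pi,T}\le B^{\pi,T}v$, and the same holds with both inequalities reversed.

Put $\pi'=\pi\vee\nom$. Let $T$ be a worst-case matrix for $\pi'$, let $v=V^{\pi',T}$, and take $T'$ from the definition of anchoring. Since $T'v\le Tv$,
\[
V^{\pi',T'}\le B^{\pi',T'}v\le v.
\]
Both inequalities are equalities, because $T$ is a worst case and $p>0$. Since $T'v\le T^0v$, we obtain $v=B^{\pi',T'}v\le B^{\pi',T^0}v$, and hence $v\le V^{\pi',T^0}\le V^0$. For $i\in S^0$ this gives
\[
c_i+\lambda T_i'v\le c_i+\lambda T_i^0v\le c_i+\lambda T_i^0V^0\le g_i=v_i.
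\]
The policies $\pi$ and $\pi'$ agree outside $S^0$, so $B^{\pi,T'}v\le v$. Therefore $V^{\pi,T'}\le v$ and $R_\U(\pi)\le R(\pi,T')\le R_\U(\pi')$.
\end{proof}

For the converse, a separating hyperplane produces a patient mix whose worst-case loss \emph{grows} when some scores are removed from it. Keeping those scores in the ward is a hedge. We choose rewards under which the nominal policy narrowly prefers to transfer them. The details are in Appendix~\ref{app:converse}.

\begin{remark}[Examples]\label{rem:reset}
Let $T^0=U\hat W^\top$, and let $W$ range over a compact set that is closed under replacing any factor $w_\ell$ by $\hat w_\ell$. The resulting set is anchored: replace the factors with $w_\ell^\top v>\hat w_\ell^\top v$. This covers product sets. It also covers every shared budget $\sum_\ell\phi_\ell(w_\ell)\le\Gamma$ with $\phi_\ell\ge0$ and $\phi_\ell(\hat w_\ell)=0$. For $U=I$ it includes joint likelihood regions, and sets in which at most $k$ rows deviate \citep{MMX}.
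\end{remark}

\begin{remark}[Relation to dynamic programming]
The weak simultaneous solvability property of \citet{GSW} says here that $\{Tv:T\in\U\}$ has a least element for every $v$. This is equivalent to being anchored at \emph{every} point of $\U$. Indeed, under the latter condition a minimizer of $e^\top Tv$ gives a least element, and the other direction is clear. Anchoring at $T^0$ is strictly weaker, as $\U_{\sf LS}$ with $U=I$ and $n\ge2$ shows.
\end{remark}

\subsection{Confidence ellipsoids of a factor model.}
A loading matrix of rank $r$ has at least $r$ distinct rows. If it has exactly $r$, then $\F$ consists of the vectors that are constant on each of $r$ groups of scores. We then call $U$ an \emph{aggregation}. The unrestricted model $U=I$ is one.

\begin{theorem}\label{th:dich}
The ellipsoid $\U_H$ is anchored if and only if $U$ is an aggregation.
\end{theorem}

The proof is in Appendix~\ref{app:dich}, and its idea is easiest to see for $\U_{\sf LS}$. Anchoring forces the projection onto $\F$ to have no negative entries. That projection is then an idempotent stochastic matrix with symmetric support, and such a matrix averages over groups \citep[see][]{Flor}. A trace argument extends this to arbitrary $H_i$.

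\begin{remark}
The model fitted by \citet{GCGE} has ten scores and eight factors. They report that the distance between loadings grows strictly with the distance between scores, which forces at least nine distinct rows. Their model is therefore not an aggregation.
\end{remark}

\section{A bound on the delay for least-squares regions.}\label{sec:bound}
We now ask how much of the comparison remains for $\U_{\sf LS}$. Follow a patient under a policy $\pi$ and a matrix $T$. Let $\sigma\in\{0,1,\dots,\infty\}$ be the first period in which the patient is in the ward with a score in $S^0$. This is when the nominal policy would act. We split the ward time of $\pi$ into
\[
a=\E\sum_{t<\sigma}\lambda^t\,\mathbf 1\{\text{kept in period }t\},\qquad
\delta=\E\sum_{t\ge\sigma}\lambda^t\,\mathbf 1\{\text{kept in period }t\}.
\]
We call $\delta$ the \emph{delay}. It vanishes exactly when $\pi\ge\nom$.

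\begin{assumption}\label{as:cover}
The three exit rewards are not all equal, and the weights dominate the occupancy without transfers: $\mu^{\pi^{[n+1]},T}\le\omega$ for all $T\in\U_{\sf LS}$. We write $\Omega=\sum_i\omega_i$.
\end{assumption}

Multiplying $\omega$ and $\rho^2$ by a common constant does not change $\U_{\sf LS}$, so the second condition is a normalization. It has a direct meaning when the data consist of $N$ independent stays without proactive transfers. Then $N_i/N$ tends to the expected number of periods spent at score $i$, which is at least the discounted number. If the ellipsoid shrinks to the true matrix, the weights $\omega_i=(1+o(1))N_i/N$ are admissible, and $\Omega$ tends to the \emph{mean ward stay}.

\begin{theorem}\label{th:ninth}
Let $\U=\U_{\sf LS}$ and let Assumption~\ref{as:cover} hold. Let $\pi$ be any optimal robust policy, and evaluate $a$ and $\delta$ under a worst-case matrix $\bar T$ of $\pi$. With $b=\Omega-a-\delta$,
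\begin{equation}\label{eq:curve}
4\delta(a+\delta)\le ab.
\end{equation}
Moreover,
\begin{equation}\label{eq:constants}
\delta\le\frac{\Omega}{9}\qquad\text{and}\qquad
\Omega-e^\top\mu^{\pi,\bar T}\ \ge\ \frac45\Big(\Omega-e^\top\mu^{\nom,\bar T}\Big).
\end{equation}
\end{theorem}

The idea is as follows. Transfers can only reduce occupancy, so $x_i=\mu_i^{\pi,\bar T}/\omega_i$ lies in $[0,1]$. The adversary harms each score in proportion to the least-squares fit $y$ of $x$ on the loadings. A delay can be worthwhile only if the adversary helps during it, that is, if $y$ is nonpositive there on average. But a regression with an intercept cannot assign nonpositive fitted values to much of the mass of a $[0,1]$-valued response.

\begin{proof}
If $\pi=e$, then $a=\delta=0$. The claims then hold because the ward time of $\nom$ is nonnegative. Assume that $\pi\ne e$, so that its occupancy is nonzero under every matrix. Write
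\[
X=X^\pi,\quad v=V^{\pi,\bar T},\quad \mu=\mu^{\pi,\bar T},\quad G^0=G^{\pi,T^0},\quad \bar G=G^{\pi,\bar T}.
\]
We have $0\le\mu\le\mu^{\pi^{[n+1]},\bar T}\le\omega$. Let $x_i=\mu_i/\omega_i$, and let $y$ be the $\langle\cdot,\cdot\rangle_\omega$-orthogonal projection of $x$ onto $\F$. Since $e\in\F$, we have $\langle y,e\rangle_\omega=e^\top\mu>0$, so $y\ne0$. By Assumption~\ref{as:cover}, $Ju\neq0$ for every vector $u$ with the given exit entries.

\emph{Step 1: the form of the worst case.} Apply \eqref{eq:dT} along the segment from $\bar T$ to any $T\in\U$, and let the step tend to zero. This gives $\mu^\top(T-\bar T)v\ge0$. Thus $\bar T-T^0$ minimizes
\[
\mu^\top\Delta v=\langle y,\Delta v\rangle_\omega=\sum_i\omega_i\,\Delta_i(y_iJv)
\]
over a ball of $\Lc$. The right-hand side is the inner product of $\Delta$ with the nonzero element $y(Jv)^\top$ of $\Lc$. Hence
\begin{equation}\label{eq:rankone}
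\bar T=T^0-k\,y(Jv)^\top\quad\text{for some }k>0.
\end{equation}

\emph{Step 2: $v_i\ge g_i$ for all $i\in[n]$.} For $z\in\F$ put $u(z)=V^{\pi,T^0}+\lambda G^0z$. For $T\in\U$ put $z(T)=(T-T^0)V^{\pi,T}$. By \eqref{eq:dT}, $V^{\pi,T}=u(z(T))$. We claim that
\[
Z:=\{z(T):T\in\U\}=\{z\in\F:\ \|z\|_\omega^2-\rho^2\|Ju(z)\|^2\le0\}.
\]
The inclusion from left to right is the Cauchy--Schwarz inequality. Conversely, take $z$ in the right-hand set, let $u=u(z)$, and set $\Delta=z(Ju)^\top/\|Ju\|^2$. Then $T=T^0+\Delta$ lies in $\U$ and $\Delta u=z$. Since $(I-\lambda X\widetilde{T^0})G^0z=Xz$, the vector $u$ solves \eqref{eq:eval} for $T$. So $z=z(T)$.

The set $Z$ is bounded, and it is defined by a quadratic polynomial that is negative at $0$. The quadratic part must be positive definite on $\F$, since otherwise $Z$ would contain a half-line. So $Z$ is an ellipsoid. Now
\[
R(\pi,T)=R(\pi,T^0)+\lambda(\mu^{\pi,T^0})^\top z(T),
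\]
and this linear form does not vanish at $e\in\F$. It therefore has a unique minimizer on $Z$. All worst-case matrices thus share the same $z$, and the same vector $Q^{\pi,T}=c+\lambda T^0u(z)+\lambda z$. By Lemma~\ref{lem:local}, $v_i=\max\{g_i,Q_i^{\pi,\bar T}\}\ge g_i$.

\emph{Step 3: $(\bar Gy)_i\le0$ for $i\in S^0$.} Let $h=G^0y$. By \eqref{eq:rankone}, $v-V^{\pi,T^0}=-\lambda k\|Jv\|^2h$. For $i\in S^0$ we have $V_i^{\pi,T^0}\le V_i^0=g_i\le v_i$, so $h_i\le0$.

If $h=0$, then $Xy=0$ and $\bar Gy=0$. Otherwise let $T^s=T^0+s(\bar T-T^0)$ for $s\in[0,1]$, and let $\kappa=\lambda k\sum_{j\le n}(Jv)_jh_j$. Then
\[
(I-\lambda X\widetilde{T^s})h=(1+s\kappa)Xy.
\]
The matrix on the left is invertible, so $1+s\kappa$ has no zero on $[0,1]$. Hence $1+\kappa>0$ and $\bar Gy=h/(1+\kappa)$, which proves the claim.

\emph{Step 4: the regression inequality.} Let $\nu$ be the part of $\mu$ accumulated in periods $t\ge\sigma$. Then $0\le\nu\le\mu$, $e^\top\nu=\delta$ and $e^\top(\mu-\nu)=a$. By the strong Markov property, $\nu^\top$ is a nonnegative combination of the rows $\bar G_i$ with $i\in S^0$. Step 3 gives $\nu^\top y\le0$.

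Fix $\theta\ge0$. The residual $y-x$ is orthogonal to $y-\theta e\in\F$, so
\[
0=\sum_i(\mu_i-\nu_i)(y_i-\theta)(y_i-1)+\sum_i\nu_i(y_i-\theta)(y_i-1)+\sum_i(\omega_i-\mu_i)(y_i-\theta)y_i.
\]
In the three sums we use, respectively,
\[
(y_i-\theta)(y_i-1)\ge-\frac{(1-\theta)^2}{4},\quad
(y_i-\theta)(y_i-1)\ge\theta-(1+\theta)y_i,\quad
(y_i-\theta)y_i\ge-\frac{\theta^2}{4}.
\]
Together with $\nu^\top y\le0$, this yields
\begin{equation}\label{eq:theta}
4\theta\delta\le a(1-\theta)^2+b\theta^2,\qquad\forall\,\theta\ge0.
\end{equation}
Taking $\theta=1/2$ gives $8\delta\le a+b=\Omega-\delta$. Taking $\theta=1$ gives $4\delta\le b$, that is, $b\ge\frac45(\Omega-a)$. Since $b=\Omega-e^\top\mu$ and $a\le e^\top\mu^{\nom,\bar T}$, we obtain \eqref{eq:constants}. If $a+b=0$, then $\delta=0$ and \eqref{eq:curve} holds. Otherwise $\theta=(a+2\delta)/(a+b)$ gives $(a+2\delta)^2\le a(a+b)$, which is \eqref{eq:curve}.
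\end{proof}

\begin{remark}[Other matrices in the region]
Suppose that each row of $T$ is within total variation distance $\varepsilon$ of the same row of $\bar T$. The two trajectories can be coupled to agree up to period $t$ with probability at least $1-t\varepsilon$. The delay under $T$ is therefore at most $\Omega/9+\lambda\varepsilon/(1-\lambda)^2$.
\end{remark}

\section{Examples with the largest possible delay.}\label{sec:examples}
Both examples start from a one-period problem, in which $f_i$ is the nominal gain from keeping a patient at score $i$. The next lemma turns such a problem into a standard instance. Its proof is in Appendix~\ref{app:real}. Fix $\lambda\in(0,1)$ and let $v^\circ=(\lambda,\dots,\lambda,0,1,0)\in\R^m$.

\begin{lemma}\label{lem:real}
Let $U$ be a loading matrix, $q$ a positive probability vector on $[n]$, and $\tau\in[n+1]$. Let $f\in\F$ have no zero entry, and let $\B\subset\Lc$ be compact with $0\in\B$. Suppose that:
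\begin{enumerate}
\item[(i)] $(1-\lambda)(f_i-f_{i+1})>\|\Delta_i-\Delta_{i+1}\|_1$ for all $\Delta\in\B$ and $i\in[n-1]$;
\item[(ii)] for every minimizer $\Delta$ of $\sum_{i<\tau}q_i\Delta_iv^\circ$ over $\B$, the number $f_i+\Delta_iv^\circ$ is positive for $i<\tau$ and negative for $i\ge\tau$.
\end{enumerate}
Then for every sufficiently small $\eta>0$ there is a standard instance with discount factor $\lambda$ and $\U=T^0+\eta^2\B$ such that:
\begin{enumerate}
\item $S^0=\{i:f_i<0\}$, and $\pi^{[\tau]}$ is the unique optimal robust policy. No history-dependent policy has a higher worst-case reward.
\item Every matrix in $\U$ belongs to the factor model of $U$ and has $s_i=O(\eta^2)$ for all $i$.
\item $p=q+O(\eta^2)$. Under $T^0$ and without transfers, the expected number of periods at score $i$ is proportional to $q_i$.
\end{enumerate}
\end{lemma}

\subsection{Least-squares regions.}
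The whole curve \eqref{eq:curve} is sharp.

\begin{theorem}\label{th:sharp}
Let $\lambda\in(0,1)$ and $\varepsilon>0$. Let $a^*,\delta^*,b^*>0$ sum to one and satisfy $4\delta^*(a^*+\delta^*)<a^*b^*$. There is a standard instance with $n=4$, $r=3$ and $\U=\U_{\sf LS}$, satisfying Assumption~\ref{as:cover}, such that:
\begin{enumerate}
\item $\nom=\pi^{[3]}$, while the unique optimal robust policy is $\pi^{[4]}$;
\item under every $T\in\U$, the quantities $a$, $e^\top\mu^{\nom,T}$, $\delta$ and $\Omega$ are within $\varepsilon$ of $a^*$, $a^*$, $\delta^*$ and $1$.
\end{enumerate}
The weights are proportional to the expected numbers of observations, and the radius can be taken arbitrarily small.
\end{theorem}

Letting $(a^*,\delta^*,b^*)\to(2/9,1/9,2/3)$ shows that $1/9$ cannot be lowered. Letting $a^*\to1$ with $\delta^*/b^*\to1/4$ shows that $4/5$ cannot be raised.

\begin{proof}
Let $\beta=a^*/(2(a^*+\delta^*))$. For $0<\gamma<\min\{a^*,1/2\}$, set
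\[
U=\begin{pmatrix}\beta&1-\beta&0\\ \gamma&0&1-\gamma\\ 0&\gamma&1-\gamma\\ 0&0&1\end{pmatrix},\qquad
q=\begin{pmatrix}\gamma\\ a^*-\gamma\\ \delta^*\\ b^*\end{pmatrix},\qquad
\xi=\begin{pmatrix}-\gamma\\ \beta\\ 1-\beta\\ -(1-\gamma)\end{pmatrix}.
\]
The matrix $U$ has rank three, and $\F=\{f:\xi^\top f=0\}$. The $\langle\cdot,\cdot\rangle_q$-orthogonal projection of $x=(1,1,1,0)$ onto $\F$ has entries
\[
y_i=x_i-\frac{1-\gamma}{\sum_j\xi_j^2/q_j}\cdot\frac{\xi_i}{q_i}.
\]
In particular,
\[
\lim_{\gamma\to0}y_3=1-\frac{1-\beta}{(1-\beta)^2+\beta^2\delta^*/a^*+\delta^*/b^*}.
\]
This limit is negative if and only if
\[
\frac{\delta^*}{b^*}<\beta-\beta^2\,\frac{a^*+\delta^*}{a^*}=\frac{a^*}{4(a^*+\delta^*)},
\]
which is our hypothesis. Fix $\gamma$ so that $y_3<0$.

Let $\B=\{\Delta\in\Lc:\sum_iq_i\|\Delta_i\|^2\le1\}$ and $\tau=4$. As in Step 1 of the previous proof, the minimizer in (ii) is unique and satisfies $\Delta v^\circ=-ky$ for some $k>0$. The vector
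\[
h=\big((\beta+1-\gamma)/\gamma,\ 1,\ 0,\ -1\big)
\]
lies in $\F$ and is strictly decreasing. Put $f=\frac12ky_3\,e+\Lambda h$. Then $f_3<0<f_3-ky_3$. For large $\Lambda$, condition (i) holds, and both $f_i$ and $f_i-ky_i$ have the sign of $h_i$ for $i\ne3$. So (ii) holds too, and Lemma~\ref{lem:real} gives the first claim.

Patients leave the ward after one period with probability $1-O(\eta^2)$, and $p=q+O(\eta^2)$. Hence $\omega=(1+C\eta^2)q$ satisfies Assumption~\ref{as:cover} for a large constant $C$. With $\rho^2=(1+C\eta^2)\eta^4$ we have $\U=\U_{\sf LS}$. The four quantities in the second claim are within $O(\eta^2)$ of $q_1+q_2$, $q_1+q_2$, $q_3$ and $1$.
\end{proof}

\subsection{Confidence intervals.}
Entrywise intervals define an anchored set, and so does the full factor model (Remark~\ref{rem:reset}). For their intersection, the delay can be almost the entire ward stay. This is so even when the interval widths follow the usual square-root law.

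\begin{theorem}\label{th:box}
For every $\lambda\in(0,1)$ and $\varepsilon\in(0,1)$ there is a standard instance with $r=2$ and $\U=\U_{\sf box}$ such that:
\begin{enumerate}
\item the nominal policy transfers a fraction at least $1-\varepsilon$ of the patients on admission;
\item the unique optimal robust policy is $\pi^{[n+1]}$, which transfers nobody.
\end{enumerate}
The number of scores depends only on $\varepsilon$. The widths $\alpha_i$ can be taken arbitrarily small, and they are inversely proportional to the square roots of the expected numbers of observations.
\end{theorem}

In the example, one middle score is estimated much more precisely than the others. The adversary can do substantial harm to the healthy patients only by pivoting around that score, and this helps the sick ones.

\begin{proof}
Let $\epsilon=\varepsilon/6$, and choose an integer $K$ with $\epsilon\sqrt K-12\epsilon^{-1/2}\ge3$. Let $n=2K+1$ and $k=K+1$. Set
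\[
q_i=\frac{4\epsilon}{K}\ \ (i<k),\qquad q_k=\epsilon,\qquad q_i=\frac{1-5\epsilon}{K}\ \ (i>k),\qquad \bar\alpha_i=q_i^{-1/2}.
\]
Note that $\bar\alpha_i\ge\sqrt K$ for $i\ne k$. Choose $\Lambda\ge2/\epsilon$ so large that
\begin{equation}\label{eq:Lambda}
\Lambda\epsilon-1>4\max\{\bar\alpha_1,\bar\alpha_k\},\qquad (1-\lambda)\Lambda>2m(\bar\alpha_1+\bar\alpha_k).
\end{equation}
Choose numbers
\[
-1=t_1<\dots<t_K\le-\tfrac12,\qquad t_k=0,\qquad \epsilon\le t_{k+1}<\dots<t_n\le\epsilon+1/\Lambda.
\]
Their mean satisfies $\bar t=\sum_iq_it_i\le-2\epsilon+3\epsilon/2=-\epsilon/2$. Define
\[
U_i=\Big(\frac{1-t_i}{2},\frac{1+t_i}{2}\Big),\qquad f_i=-1-\Lambda(t_i-\epsilon),\qquad
\B=\{\Delta\in\Lc:-\bar\alpha_i\le\Delta_{ij}\le2\bar\alpha_i\},
\]
and let $\tau=n+1$. Then $f\in\F$, with $f_i\ge\Lambda\epsilon-1>0$ for $i\le k$ and $f_i\in[-2,-1]$ for $i>k$.

Every $\Delta\in\Lc$ has rows $\Delta_i=\Delta_k+t_i(\Delta_k-\Delta_1)$. On $\B$ we therefore have
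\[
\|\Delta_i-\Delta_{i+1}\|_1\le2m(\bar\alpha_1+\bar\alpha_k)(t_{i+1}-t_i),
\]
and (i) follows from \eqref{eq:Lambda}.

For (ii), write $z_i=\Delta_iv^\circ=z_k+t_i\zeta$. Rows of $\Delta$ sum to zero, so $z_i=(1-\lambda)\Delta_{i,RL}-\lambda\Delta_{i,CR}-\lambda\Delta_{i,D}$, and $|z_i|\le4\bar\alpha_i$ on $\B$. The objective in (ii) is $z_k+\bar t\zeta$. The matrix with rows $\sqrt K\,t_i(e_{RL}-e_D)^\top$ lies in $\B$ and has objective $\sqrt K\,\bar t$. Every minimizer thus has
\[
\zeta\ge\sqrt K-\frac{4\bar\alpha_k}{|\bar t|}\ge\sqrt K-8\epsilon^{-3/2}>0.
\]
For $i>k$ this gives $z_i\ge\epsilon\sqrt K-12\epsilon^{-1/2}\ge3$, so $f_i+z_i>0$. For $i\le k$ we have $f_i+z_i>0$ by \eqref{eq:Lambda}. Lemma~\ref{lem:real} now applies, with $\alpha_i=\eta^2\bar\alpha_i$. The nominal policy transfers at the scores $i>k$, whose initial probability is $1-5\epsilon+O(\eta^2)\ge1-\varepsilon$.
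\end{proof}

\section{Conclusions and Discussion.}
Whether parameter uncertainty should lead to earlier transfers depends on how the estimation errors are linked. Table~\ref{tab:summary} summarizes the answer. The theorem of \citet{GCGE} holds well beyond product sets, but it does not extend to the confidence ellipsoids or intervals of a general factor model. For such a model, replacing the confidence region by a product of factor sets is thus a substantive choice, since it fixes the direction in which the threshold moves.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Uncertainty set & Delay of the robust policy & Result\\
\midrule
Independent or budgeted factors & $0$ for some optimal policy & Theorem \ref{th:anchor}\\
Ellipsoid, aggregation model & $0$ for some optimal policy & Theorems \ref{th:anchor}, \ref{th:dich}\\
Least-squares ellipsoid, any loadings & at most $\Omega/9$, and this is sharp & Theorems \ref{th:ninth}, \ref{th:sharp}\\
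Intervals within a factor model & up to almost the whole ward stay & Theorem \ref{th:box}\\
\bottomrule
\end{tabular}
\caption{Delay relative to the nominal policy. The third line is under Assumption~\ref{as:cover} and a worst-case matrix.}
\label{tab:summary}
\end{table}

Our results have several limits. They concern one patient and do not model ICU capacity. The extremal instances have short ward stays and are not calibrated to hospital data, so they show what the assumptions allow and not what is typical. Part 1 of Theorem~\ref{th:anchor} is a statement about stationary policies. Finally, Theorem~\ref{th:ninth} uses the same norm on every row, up to a weight. For chi-square regions we know exactly when a delay can occur, but we have not determined its largest size.

\small
\begin{thebibliography}{99}
\bibitem[Auster et al.(2024)]{ACM} S. Auster, Y.-K. Che and K. Mierendorff. Prolonged learning and hasty stopping: the Wald problem with ambiguity. \emph{American Economic Review}, 114(2), 2024.
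\bibitem[Benyamine et al.(2026)]{Ben} A. Benyamine, J. Grand-Cl\'ement, M. Petrik, M. I. Jordan and A. Durmus. On the existence of uniformly optimal policies for MDPs under epistemic uncertainty. arXiv:2612.31397, 2026.
\bibitem[Calafiore and El Ghaoui(2004)]{CEG} G. Calafiore and L. El Ghaoui. Ellipsoidal bounds for uncertain linear equations and dynamical systems. \emph{Automatica}, 40(5), 2004.
\bibitem[Chattopadhyay and Zubizarreta(2023)]{CZ} A. Chattopadhyay and J. R. Zubizarreta. On the implied weights of linear regression for causal inference. \emph{Biometrika}, 110(3), 2023.
\bibitem[Flor(1969)]{Flor} P. Flor. On groups of non-negative matrices. \emph{Compositio Mathematica}, 21, 1969.
\bibitem[Goh et al.(2018)]{Goh} J. Goh, M. Bayati, S. A. Zenios, S. Singh and D. Moore. Data uncertainty in Markov chains: application to cost-effectiveness analyses of medical innovations. \emph{Operations Research}, 66(3), 2018.
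\bibitem[Goyal and Grand-Cl\'ement(2023)]{GGC} V. Goyal and J. Grand-Cl\'ement. Robust Markov decision processes: beyond rectangularity. \emph{Mathematics of Operations Research}, 48(1), 2023.
\bibitem[Grand-Cl\'ement et al.(2020)]{GCGE} J. Grand-Cl\'ement, C. W. Chan, V. Goyal and G. Escobar. Robust policies for proactive ICU transfers. arXiv:2002.06247, 2020.
\bibitem[Grand-Cl\'ement et al.(2024)]{GSW} J. Grand-Cl\'ement, N. Si and S. Wang. Dynamic programming--compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.
\bibitem[Iyengar(2005)]{Iyengar} G. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2), 2005.
\bibitem[Kaufman et al.(2017)]{KSR} D. L. Kaufman, A. J. Schaefer and M. S. Roberts. Living-donor liver transplantation timing under ambiguous health state transition probabilities. Working paper, 2017.
\bibitem[Kumar et al.(2025)]{Kumar} N. Kumar, A. Gupta, M. M. Elfatihi, G. Ramponi, K. Y. Levy and S. Mannor. Dual formulation for non-rectangular $L_p$ robust Markov decision processes. arXiv:2502.09432, 2025.
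\bibitem[Mannor et al.(2012)]{MMX} S. Mannor, O. Mebel and H. Xu. Lightning does not strike twice: robust MDPs with coupled uncertainty. \emph{ICML}, 2012.
\bibitem[Miao and Wang(2011)]{MW} J. Miao and N. Wang. Risk, uncertainty, and option exercise. \emph{Journal of Economic Dynamics and Control}, 35(4), 2011.
\bibitem[Nilim and El Ghaoui(2005)]{NEG} A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5), 2005.
\bibitem[Nishimura and Ozaki(2004)]{NO} K. G. Nishimura and H. Ozaki. Search and Knightian uncertainty. \emph{Journal of Economic Theory}, 119(2), 2004.
\bibitem[Riedel(2009)]{Riedel} F. Riedel. Optimal stopping with multiple priors. \emph{Econometrica}, 77(3), 2009.
\bibitem[Wiesemann et al.(2013)]{WKR} W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research}, 38(1), 2013.
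\bibitem[Xie et al.(2021)]{Xie} T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Yang and Wang(2020)]{YW} L. F. Yang and M. Wang. Reinforcement learning in feature space: matrix bandit, kernels, and regret bound. \emph{ICML}, 2020.
\end{thebibliography}
\normalsize

\appendix
\section{Proof of Lemma \ref{lem:local}.}\label{app:local}
We prove the first statement, as the second is symmetric. Suppose that $\pi(i)<1$, and let $\pi'$ be obtained by increasing $\pi(i)$ by a small $\varepsilon>0$. By \eqref{eq:dpi},
\[
R(\pi',T)-R(\pi,T)=\varepsilon\,d(T)\,(g_i-Q_i^{\pi,T}),\qquad p_i\le d(T)\le\frac1{1-\lambda}.
\]
The set $\{T\in\U:Q_i^{\pi,T}\ge g_i\}$ is compact and contains no worst-case matrix. On this set $R(\pi,T)$ exceeds $R_\U(\pi)$ by a positive constant, so $R(\pi',T)>R_\U(\pi)$ there when $\varepsilon$ is small. For every other $T\in\U$ we have $R(\pi',T)>R(\pi,T)\ge R_\U(\pi)$. The minimum over $\U$ is attained, so $R_\U(\pi')>R_\U(\pi)$. This contradicts optimality. \qed

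\section{Proof of Theorem \ref{th:anchor}, parts 2 and 3.}\label{app:converse}
Let $v$ and $T^*\in\U$ violate anchoring, and put $z=(T^*-T^0)v$. The vector $\min\{z,0\}$ lies outside the closed convex set $\{(T-T^0)v:T\in\U\}+\R^n_+$. For $q\in\R^n_+$ define
\[
\psi(q)=\min_{T\in\U}q^\top(T-T^0)v.
\]
Separation gives $q\ge0$ with $q^\top\min\{z,0\}<\psi(q)$. By continuity and scaling, we may take $q$ to be a positive probability vector. Let $A=\{i:z_i<0\}$, and let $q^A$ agree with $q$ on $A$ and vanish elsewhere. Then
\begin{equation}\label{eq:hedge}
\psi(q^A)\le(q^A)^\top z=q^\top\min\{z,0\}<\psi(q).
\end{equation}
Take the last three entries of $v$ as exit rewards. For a vector $\gamma\in\R^n$ to be chosen, set
\[
g_i=v_i,\qquad c_i=v_i-\lambda T_i^0v+\lambda\gamma_i.
\]
The policy that always transfers has value $v$ under every matrix. Hence \eqref{eq:dpi} gives
\begin{equation}\label{eq:gain}
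V^{\pi,T}-v=\lambda\,G^{\pi,T}\big(\gamma+(T-T^0)v\big).
\end{equation}
The nominal advantage of keeping the patient at score $i$ is
\begin{equation}\label{eq:adv}
c_i+\lambda T_i^0V^0-g_i=\lambda\big(\gamma_i+T_i^0(V^0-v)\big).
\end{equation}
Write $\Gamma(\pi)=\big(R_\U(\pi)-\sum_{i\le n}p_iv_i\big)/\lambda$.

\paragraph{Part 2.} Let $p=q$. Choose $M>\max_{T\in\U}\|(T-T^0)v\|_\infty$ and $0<\eta<\psi(q)-\psi(q^A)$. Put $\gamma_i=M$ on $A$ and $\gamma_i=-\eta$ elsewhere. By \eqref{eq:gain}, $V^0-v=O(\lambda)$. So for small $\lambda$ the advantage \eqref{eq:adv} has the sign of $\gamma_i$, and $S^0=[n]\setminus A$.

Uniformly in $\pi$ and $T$, we have $\mu_i^{\pi,T}=q_i(1-\pi(i))+O(\lambda)$. Also $M+(T_i-T_i^0)v>0$ for all $i$ and $T\in\U$. Therefore
\begin{align*}
\Gamma(\pi)&\le Me^\top q^A+\psi(q^A)+O(\lambda)\qquad\text{for all }\pi\ge\nom,\\
\Gamma(\pi^{[n+1]})&\ge Me^\top q^A-\eta+\psi(q)-O(\lambda).
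\end{align*}
The second bound is strictly larger than the first when $\lambda$ is small.

\paragraph{Part 3.} Fix $\lambda$ and $p$. For small $\varepsilon>0$, let $1-\pi(i)=\varepsilon q_i/p_i$. Let $\pi'$ agree with $\pi$ on $A$ and equal one elsewhere. Uniformly in $T$, their occupancies are $\varepsilon q+O(\varepsilon^2)$ and $\varepsilon q^A+O(\varepsilon^2)$. When $\gamma=0$, \eqref{eq:hedge} and \eqref{eq:gain} give $\Gamma(\pi)>\Gamma(\pi')$ for small $\varepsilon$. Fix such an $\varepsilon$.

Now put $\gamma_i=\eta^2$ on $A$ and $\gamma_i=-\eta$ elsewhere. For small $\eta>0$ the strict inequality persists. Moreover $0\le V^0-v\le O(\eta^2)$ by \eqref{eq:gain}, so \eqref{eq:adv} gives $S^0=[n]\setminus A$. Thus $\pi'=\pi\vee\nom$, and \eqref{eq:override} fails.

\medskip
In both parts the rewards can be made nonnegative. Adding $C$ to every $g_i$ and every exit reward, and $(1-\lambda)C$ to every $c_i$, shifts all values by $C$. \qed

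\section{Proof of Theorem \ref{th:dich}.}\label{app:dich}
Suppose that $U$ is an aggregation. Given $T^0+\Delta\in\U_H$ and $v$, set to zero all rows with $\Delta_iv>0$. The new matrix is still constant on groups, so it lies in $\Lc$, and the quadratic form has not increased. Hence $\U_H$ is anchored.

Conversely, suppose that $\U_H$ is anchored. Let $E=\{v\in\R^m:e^\top v=0\}$. We view rows of elements of $\Lc$ as vectors in $E$, and replace $H_j$ by the positive definite operator $JH_jJ$ on $E$. Equip $\Lc$ with the inner product $\langle\Delta,\Delta'\rangle_H=\sum_j\Delta_jH_j\Delta_j'^\top$.

For $i\in[n]$ and $v\in E$, let $\Theta^{i,v}\in\Lc$ represent the linear form $\Delta\mapsto\Delta_iv$. It is nonzero when $v\neq0$, because $ev^\top\in\Lc$. Define linear maps $\Sigma_{ij}$ on $E$ by
\[
v^\top\Sigma_{ij}v'=\langle\Theta^{i,v},\Theta^{j,v'}\rangle_H.
\]
Row $j$ of $\Theta^{i,v}$ is then $v^\top\Sigma_{ij}$. The quadratic forms $C_{ij}(v)=v^\top\Sigma_{ij}v$ satisfy $C_{ij}=C_{ji}$.

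\paragraph{The forms $C_{ij}$ are nonnegative.} For nonzero $v\in E$, the unique minimizer of $\Delta_iv$ over the ball of radius $\rho$ is $\Delta^*=-\rho\,\Theta^{i,v}/\|\Theta^{i,v}\|_H$. Anchoring gives $\Delta'$ in the ball with $\Delta'v\le\min\{\Delta^*v,0\}$. Then $\Delta'$ is also a minimizer, so $\Delta'=\Delta^*$ and $\Delta^*v\le0$. This says that $C_{ij}(v)\ge0$ for all $j$.

\paragraph{They vanish between different loadings.} Let $f\in\F$ and $v'\in E$. Pairing $\Theta^{i,v}$ with $fv'^\top\in\Lc$ gives $f_i\,v^\top v'=\sum_jf_j\,v^\top\Sigma_{ij}H_jv'$. Hence $\sum_jf_j\Sigma_{ij}H_j=f_iI$ on $E$. Taking traces, we get
\[
Kf=f\quad\text{for all }f\in\F,\qquad\text{where}\quad K_{ij}=\frac{\operatorname{tr}(\Sigma_{ij}H_j)}{m-1}.
\]
In an orthonormal eigenbasis of $H_j$, this trace is a positive combination of the values of $C_{ij}$ on the basis vectors. A nonnegative quadratic form that vanishes on a basis is zero. Thus $K_{ij}\ge0$, with equality exactly when $C_{ij}\equiv0$.

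Since $Ke=e$, the matrix $K$ is stochastic. Since $C_{ij}=C_{ji}$, its positive entries define an undirected graph. By the maximum principle, a solution of $Kf=f$ is constant on each connected component. Applying this to the columns of $U$, we conclude that $C_{ij}\equiv0$ whenever $U_i\ne U_j$.

\paragraph{Counting the rows.} Fix a nonzero $v\in E$. For $\Delta=UD$ we have $\Delta_iv=U_iDv$, so $\Theta^{i,v}$ depends linearly on $U_i\in\R^r$. The elements $\Theta^{i,v}$, $i\in[n]$, therefore span a space of dimension at most $r$. They are nonzero, and those that belong to different rows of $U$ are orthogonal. Hence $U$ has at most $r$ distinct rows. \qed

\section{Proof of Lemma \ref{lem:real}.}\label{app:real}
All error terms below are uniform over policies and over $\Delta\in\B$ as $\eta\to0$.

\paragraph{The instance.} Set $r_W=r_{CR}=r_D=0$, $r_{RL}=1$ and $r_{PT}=1-\eta$. For a constant $M$ and $\phi\in\R$, define $w(\phi)\in\R^m$ by
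\[
w(\phi)_j=\frac{\eta^2(M+\phi)}{n}\quad(j\in[n]),\qquad w(\phi)_{RL}=1-\eta+\eta^2\big((1-\lambda)\phi-\lambda M\big).
\]
The remaining mass is $\eta+O(\eta^2)$, and we split it equally between $CR$ and $D$. Write $f=U\varphi$ with $\varphi\in\R^r$, and take the nominal factors to be $\hat w_\ell=w(\varphi_\ell)$. The map $w$ is affine, so $T^0=U\hat W^\top$ has rows $w(f_i)^\top$.

Each $\Delta\in\B$ equals $UD$ with $De=0$, and these matrices $D$ form a bounded set. Fix $M$ so large that $(M+\varphi_\ell)/n+D_{\ell j}>0$ for all such $D$, all $\ell$ and all $j\le n$. For small $\eta$, every $\hat w_\ell+\eta^2D_\ell^\top$ is then a positive probability vector. So $\U=T^0+\eta^2\B$ lies in the factor model.

Let $p$ be the probability vector proportional to $q-(\widetilde{T^0})^\top q$. It equals $q+O(\eta^2)$ and is positive for small $\eta$. Without transfers, the expected numbers of periods at the scores are $(I-(\widetilde{T^0})^\top)^{-1}p$, which is proportional to $q$.

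\paragraph{The instance is standard.} The conditions on the rewards are immediate. For $T=T^0+\eta^2\Delta$,
\[
s_i=\eta^2\Big(M+f_i+\sum_{j\le n}\Delta_{ij}\Big),\qquad
out(i)=1-\eta+\eta^2\big((1-\lambda)f_i+\Delta_{i,RL}-\lambda M\big).
\]
By (i), both are strictly decreasing in $i$. The ratios $s_{i+1}/s_i$ do not depend on $\eta$, and by compactness of $\B$ they are bounded away from one. For small $\eta$ they are at most $1-\eta=r_{PT}/r_{RL}$, as Definition~\ref{def:standard} requires.

\paragraph{The optimal policies.} Every value vector lies in $[0,1]^m$, and $T_{i,RL}=1-O(\eta)$. Hence $V^{\pi,T}$ equals $v^\circ$ on the exits and $v^\circ+O(\eta)$ on $[n]$. Also $T_i^0v^\circ=1-\eta+\eta^2f_i$ and $s_i=O(\eta^2)$. Therefore
\begin{equation}\label{eq:Qexp}
Q_i^{\pi,T}-g_i=\lambda\eta^2\big(f_i+\Delta_iv^\circ+O(\eta)\big).
\end{equation}
Taking $\Delta=0$ shows that $S^0=\{i:f_i<0\}$. By \eqref{eq:eval} and \eqref{eq:Qexp},
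\[
\frac{R(\pi,T)-\lambda(1-\eta)}{\lambda\eta^2}=\Phi(\pi,\Delta)+O(\eta),\qquad
\Phi(\pi,\Delta)=\sum_iq_i(1-\pi(i))(f_i+\Delta_iv^\circ).
\]
Let $\Delta^*$ minimize $\Phi(\pi^{[\tau]},\cdot)$ over $\B$. By (ii), every $\pi\ne\pi^{[\tau]}$ has $\Phi(\pi,\Delta^*)<\Phi(\pi^{[\tau]},\Delta^*)$. So $\pi^{[\tau]}$ is the unique maximizer of $\min_{\Delta\in\B}\Phi(\cdot,\Delta)$.

By uniform convergence and compactness, all optimal robust policies tend to $\pi^{[\tau]}$ as $\eta\to0$. For the same reason, the deviations $\Delta$ of their worst-case matrices accumulate only at minimizers of $\Phi(\pi^{[\tau]},\cdot)$. Let $\eta$ be small, let $\pi$ be an optimal robust policy, and let $T$ be any of its worst-case matrices. By (ii) and \eqref{eq:Qexp},
\[
Q_i^{\pi,T}>g_i\quad(i<\tau),\qquad Q_i^{\pi,T}<g_i\quad(i\ge\tau).
\]
Lemma~\ref{lem:local} gives $\pi=\pi^{[\tau]}$. The same signs show that $\pi^{[\tau]}$ satisfies the Bellman optimality equation for $T$. No history-dependent policy earns more than $R(\pi^{[\tau]},T)=R_\U(\pi^{[\tau]})$ under $T$, so none has a higher worst-case reward. \qed

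\end{document}
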